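# Tightest Quasi-concave Lower Bounds of Linear-fractional Utility in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The F$_\beta$-measure and the Jaccard index can be optimized by maximizing a quasi-concave lower bound. We ask how much of the optimal utility such a bound can certify, and answer exactly for linear-fractional metrics. If the optimal Jaccard index is $t$, the best worst-case certificate is $t^2$, unless a constant classifier already does better. The limit holds for every quasi-concave function of the joint law of score and label, and an explicit surrogate attains it. The same limit governs the true utility obtained by maximizing over weighted votes, even for continuous surrogates that are not lower bounds. We then show that tightness forces calibration: outside explicit degenerate cases, maximizing any surrogate that attains the limit is Bayes optimal. Our explicit surrogate is calibrated on every distribution. The surrogates of Bao and Sugiyama (2020) turn out to be neither tight nor calibrated.

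## 1 Introduction

When one class is rare, binary classifiers are commonly judged by the F$_\beta$-measure or the Jaccard index. Both are ratios of affine functions of the confusion matrix (Koyejo et al., 2014), and both are discontinuous in the classifier's scores. Bao and Sugiyama (2020) proposed to maximize instead a *surrogate utility*, which lies below the metric and is quasi-concave where it is nonnegative. They judged this bound by its calibration, that is, by whether maximizing it maximizes the metric.

A lower bound also serves as a certificate: its value is a utility that the classifier is known to reach. This suggests a different question. *If some classifier has utility $t$, how large a value can a quasi-concave lower bound be guaranteed to attain, and does the best such bound give up calibration?*

The answer has a simple description. Utility $t$ tolerates a mass $p_t$ of false negatives when there are no false positives, or a mass $q_t$ of false positives when there are no false negatives. The best certificate $\Gamma(t)$ is the utility of making *both* amounts of error. For the Jaccard index, $\Gamma(t)=t^2$. The best bounds do not give up calibration, and in fact they cannot avoid it.

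**Contributions:**
(i) *A surrogate* (Sec. 3): We construct a quasi-concave lower bound whose maximum is $\Gamma$ of the optimal utility on every distribution.
(ii) *Tightness analysis* (Sec. 4): No quasi-concave lower bound has a better nontrivial guarantee. Over weighted votes, no continuous quasi-concave surrogate guarantees a better classifier.
(iii) *Calibration analysis* (Sec. 5): Our surrogate has a linear regret bound. At nontrivial utility levels, every tight surrogate is calibrated whenever Bayes optimal classifiers make both kinds of error. We also give counterexamples to the F$_\beta$- and Jaccard-calibration theorems of Bao and Sugiyama (2020).

## 2 Preliminaries

Fix a class prior $\pi\in(0,1)$. We consider all distributions $P$ of $(X,Y)\in\mathbb R^d\times\{\pm1\}$ with $P(Y=+1)=\pi$, and identify finite feature spaces with subsets of $\mathbb R^d$. Write $\eta(X)=P(Y=+1\mid X)$, $\mathbb E_\pm g=\mathbb E[g(X)\mathbf 1\{Y=\pm1\}]$ and $[a]_+=\max\{a,0\}$. A *score* is an integrable function $f$ of $X$.

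A classifier $h$ takes values in $\{0,1\}$, or in $[0,1]$ if it is randomized. Its false negatives and false positives are
$$e(h)=(\mathbb E_+(1-h),\ \mathbb E_-h)\in R:=[0,\pi]\times[0,1-\pi].$$

**Definition 1 (Linear-fractional utility).** Let $c_\pm>0$ and $k_\pm\ge0$. Put
$$G(x,z)=1-k_+c_+x-k_-c_-z,\qquad D=G+c_+x+c_-z,\qquad \Psi=G/D,$$
and assume $G\ge0$ on $R$. The utility of a classifier is $\Psi(e(h))$. The utility of a score is $\mathcal U(f)=\Psi(e(\mathbf 1\{f>0\}))$, and $\mathcal U^*=\mathcal U^*(P)=\sup_f\mathcal U(f)$.

This is the usual family, normalized so that a perfect classifier scores $1$ and both errors are penalized. Table 1 gives examples. On $R$, the function $\Psi$ is continuous and nonincreasing in each argument, and $d_0:=\min_RD>0$. The better constant classifier has utility $\mathcal U_0=\max\{\Psi(\pi,0),\Psi(0,1-\pi)\}\in(0,1)$.

**Table 1:** Examples, with the function $\Gamma$ of Eq. (2). Accuracy is the Gower–Legendre index with $\mu=1$.

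| Metric | $(c_+,c_-)$ | $(k_+,k_-)$ | $\Gamma(t)$, where positive |
|---|---|---|---|
| Jaccard | $(1,1)/\pi$ | $(1,0)$ | $t^2$ |
| F$_\beta$ | $\dfrac{(\beta^2,1)}{(1+\beta^2)\pi}$ | $(1+\beta^{-2},0)$ | $\dfrac{\beta^2t^2}{\beta^2+(1-t)^2}$ |
| Gower–Legendre | $(\mu,\mu)$ | $(1/\mu,1/\mu)$ | $\dfrac{\mu t-(1-t)}{\mu(2-t)-(1-t)}$ |

**Definition 2 (Admissible surrogate).** A *surrogate* $S$ assigns to each $f$ and $P$ a real number $S(f)$ that depends only on the law of $(f(X),Y)$. It is *admissible* if, for every $P$, all scores $f,g$ and all $w\in[0,1]$:

1. $S(wf+(1-w)g)\ge\min\{S(f),S(g)\}$ (quasi-concavity);
2. $S(f)\le\Psi\big(P(Y=+1,f\le0),\ P(Y=-1,f\ge0)\big)$ (lower bound).

The second condition counts a zero score as an error for either label, as the margin 0/1 loss does. We assume neither continuity nor any particular formula. The positive parts of the surrogates of Bao and Sugiyama (2020) are admissible when their loss is convex and dominates the 0/1 loss.

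**Definition 3 (Guarantee and calibration).** Let $S^*(P)=\sup_fS(f)$. The *guarantee* of $S$ is
$$\gamma_S(t)=\inf\{S^*(P):\mathcal U^*(P)\ge t\}.$$
We call $S$ *calibrated at $P$* if $S(f_n)\to S^*(P)$ implies $\mathcal U(f_n)\to\mathcal U^*(P)$.

## 3 Surrogate Utility and Optimization

### 3.1 Level Lines and Their Corners

For $t\in(0,1)$, let $s=t/(1-t)$ and
$$p_t=\frac1{c_+(s+k_+)},\qquad q_t=\frac1{c_-(s+k_-)},\qquad L_t(x,z)=\frac x{p_t}+\frac z{q_t}.$$
Expanding $G-tD$ gives
$$\Psi-t=(1-t)(1-L_t)/D.\tag{1}$$
Thus $\Psi\ge t$ exactly when $L_t\le1$. Define
$$\Gamma(t)=\frac{t^2-k_+k_-(1-t)^2}{1-(1-k_+)(1-k_-)(1-t)^2}\tag{2}$$
when the numerator is positive, and $\Gamma(t)=0$ for the other $t\in[0,1]$.

Write $K=k_++k_-$. Where $0<\Gamma(t)<1$, its odds are $r=(s^2-k_+k_-)/(2s+K)$. Hence $\Gamma$ is continuous, and strictly increasing where positive. Moreover $r+k_\pm=(s+k_\pm)^2/(2s+K)$, so
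$$L_{\Gamma(t)}(x,z)=\alpha_t\frac x{p_t}+(1-\alpha_t)\frac z{q_t},\qquad \alpha_t:=\frac{s+k_+}{2s+K}.\tag{3}$$
The level line of $\Gamma(t)$ therefore passes through the corner $(p_t,q_t)$.

Call $t\in(0,1)$ *regular* if $\Gamma(t)>\mathcal U_0$. For the Jaccard index this means $t>\sqrt\pi$. By (1) and (3), a regular $t$ satisfies
$$p_t<p_{\Gamma(t)}<\pi,\qquad q_t<q_{\Gamma(t)}<1-\pi.\tag{4}$$

### 3.2 A Lower Bound with Level-dependent Margins

For a score $g$, let $\tilde e(g)=(\mathbb E_+[1-g]_+,\ \mathbb E_-[g]_+)$, and let $\bar g$ be $g$ clipped to $[0,1]$. Then $e(\bar g)\le\tilde e(g)$ coordinatewise. With $k=\max\{k_+,k_-\}$, put
$$a_t=\frac{s+k_+}{s+k},\qquad b_t=\frac{s+k_-}{s+k},\qquad H_t(f)=L_t\Big(\tilde e\Big(\frac{f+b_t}{a_t+b_t}\Big)\Big).$$
Our surrogate is
$$S^\circ(f)=\Gamma(T(f)),\qquad T(f)=\sup\{t\in(0,1):H_t(f)\le1\},$$
where $\sup\emptyset=0$. For the Jaccard index, $S^\circ(f)$ is the largest $t^2$ such that
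$$\mathbb E_+[1-f]_++t\,\mathbb E_-[t+f]_+\le\pi(1-t^2).$$
Positives are asked for margin $1$, and negatives only for margin $t$.

**Theorem 1 (Attained value).** *The surrogate $S^\circ$ is admissible, and $\sup_fS^\circ(f)=\Gamma(\mathcal U^*(P))$ for every $P$.*

*Proof.* We have
$$H_t(f)=\frac{(s+k)^2}{2s+K}\Big(c_+a_t\,\mathbb E_+[a_t-f]_++c_-b_t\,\mathbb E_-[b_t+f]_+\Big).$$
The prefactor strictly increases in $s$, since its derivative has the sign of $s+K-k$. The margins $a_t,b_t\in(0,1]$ are nondecreasing. So $H_t(f)$ is convex in $f$, and continuous and nondecreasing in $t$. Consequently $\{T\ge t\}=\{H_t\le1\}$ is convex, and $S^\circ$ is quasi-concave.

Let $(x,z)$ be the two error masses in Definition 2. The two expectations above are at least $a_tx$ and $b_tz$, and $a_t/(a_t+b_t)=\alpha_t$. When $\Gamma(t)>0$, Eq. (3) therefore gives $H_t(f)\ge L_{\Gamma(t)}(x,z)$. This proves the lower bound.

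If a binary $h$ has utility $t\in(0,1)$, then $f=(a_t+b_t)h-b_t$ has $H_t(f)=L_t(e(h))=1$, so $T(f)\ge t$. If $h$ is perfect, then $T(2h-1)=1$. Conversely, let $H_t(f)\le1$ and $g=(f+b_t)/(a_t+b_t)$. Then
$$\int_0^1L_t\big(e(\mathbf 1\{g>\theta\})\big)\,d\theta=L_t(e(\bar g))\le L_t(\tilde e(g))\le1.\tag{5}$$
Some threshold of $f$ therefore has utility at least $t$. Hence $\sup_fT(f)=\mathcal U^*$. ∎

### 3.3 Tractability

Suppose the hypothesis class is a linear space containing the constants. The condition $L_t(x,z)\le1$ reads $G(x,z)\ge s(c_+x+c_-z)$. To maximize $T$, we can therefore maximize $G(x,z)/(c_+x+c_-z)$ at $(x,z)=\tilde e(g)$, and return $f=(a_t+b_t)g-b_t$ at the level found. This is a ratio of a concave to a convex function of $g$. The standard fractional transformation (Schaible, 1974) makes it a single convex program. Eban et al. (2017) use the same reduction for their hinge bound.

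## 4 Tightness Analysis: Bridging Quasi-concavity and Certified Utility

Proofs for this section are in App. A.

**Theorem 2 (Best guarantee).** *For every $t\in(0,1)$,*
$$\max_{S\text{ admissible}}\gamma_S(t)=\max\{\Gamma(t),\mathcal U_0\}.$$
*For regular $t$, a single distribution on two feature values gives the upper bound for all admissible $S$.*

A surrogate cannot distinguish a score from its rearrangements within each class. By quasi-concavity it must value their average at least as highly, and averaging spreads the errors over more examples. Shifting the score limits the spread in one class only by increasing it in the other.

We call an admissible $S$ **tight** if $\gamma_S(t)=\Gamma(t)$ for all regular $t$. Theorems 1 and 2 show that $S^\circ$ is tight.

The same function limits the classifier that is returned, whether or not the surrogate is a bound. Fix $M\ge2$. Given binary classifiers $h_1,\dots,h_N$, consider the weighted votes
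$$\mathcal V=\Big\{\sum_{i=1}^Nw_ih_i-w_0:\ w_1,\dots,w_N\ge0,\ \sum_{i=1}^Nw_i\le M,\ |w_0|\le M\Big\}.$$

**Theorem 3 (Weighted votes).**

1. *If some $h_i$ has utility $t$, then every maximizer $f$ of $S^\circ$ over $\mathcal V$ has $\mathcal U(f)\ge\Gamma(t)$.*
2. *Let $S$ be any quasi-concave surrogate that is weakly continuous on laws with $|f|\le2M$. For every regular $t$ and every $\lambda>\Gamma(t)$, there are $P$ and $h_1,\dots,h_N$, each of utility $t$, such that some maximizer $f$ of $S$ over $\mathcal V$ has $\mathcal U(f)<\lambda$.*

**Remark:** The surrogate $S^\circ$ is itself continuous in this sense, because $\{T>t\}=\{H_t<1\}$ and $\{T<t\}=\{H_t>1\}$. Part 2 concerns direct maximization. By (5), a further search over thresholds recovers utility $t$ from a maximizer of $T$.

## 5 Calibration Analysis: Bridging Tightness and Bayes Optimality

Proofs for this section are in Apps. B and C. We begin with the explicit surrogate.

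**Theorem 4 (Calibration of $S^\circ$).** *The surrogate $S^\circ$ is calibrated at every $P$. If $t=T(f)\in(0,1)$, then*
$$\mathcal U^*-\mathcal U(f)\le\frac{\mathcal U^*-t}{d_0\,t\,\min\{\alpha_t,1-\alpha_t\}}.$$

For the Jaccard index the right side is $(1+t)t^{-2}(\mathcal U^*-t)$, whatever the class prior.

Tightness constrains only the worst-case maximum *value* of a surrogate. Our main result shows that it also determines the value on individual distributions, and the behavior of near-maximizers.

**Theorem 5 (Tightness forces calibration).** *Let $S$ be tight, and let $\mathcal U^*(P)$ be regular.*

1. *$S^*(P)=\Gamma(\mathcal U^*(P))$.*
2. *If every Bayes optimal classifier for $P$ has positive masses of both false negatives and false positives, then $S$ is calibrated at $P$.*

Thus a tight surrogate cannot certify more on any of these distributions than it does on the worst one with the same optimal utility. The condition in part 2 cannot be dropped (App. B.4).

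We now return to the surrogates that motivated the question. For a loss $\phi$, let $x_\phi=\mathbb E_+\phi(f)/\pi$ and $z_\phi=\mathbb E_-\phi(-f)/\pi$. Bao and Sugiyama (2020) use
$$\mathcal U_\phi^{\rm Jac}=\frac{1-x_\phi}{1+z_\phi},\qquad \mathcal U_\phi^{{\rm F}_\beta}=\frac{(1+\beta^2)(1-x_\phi)}{1+\beta^2+x_\phi+z_\phi}.$$

**Proposition 6 (Failure of a fixed convex loss).** *Let $\phi\ge0$ be convex with $\phi(0)=1$ and $\phi(+\infty)=0$. For either metric, every $\lambda\in(0,1)$ and all sufficiently small $\pi$, there is a $P$ at which $\mathcal U_\phi$ has supremum $\lambda$ and is not calibrated. In the Jaccard case, $\mathcal U^*=(1+\lambda)/2$, while a maximizing sequence has utility $2\lambda/(1+\lambda)$.*

For example, when the optimal Jaccard index is $0.6$, this surrogate may certify only $0.2$ and lead to utility $1/3$. Ours certifies $0.36$ and leads to utility $0.6$.

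**Remark:** Theorems 9 and 10 of Bao and Sugiyama (2020) assert calibration for losses with $\phi'(0+)\ge\tau\phi'(0-)$. They require the surrogate optimum to be at least $(1+\beta^2)\tau/(\beta^2-\tau)$ and $\tau$, respectively. Whenever that number is below $1$, Proposition 6 with $\lambda$ near $1$ is a counterexample. Their proofs use a stationarity equation under a standing differentiability assumption. However, such a loss has a kink at $0$, which is the optimal score on the noisy part of our example.

## 6 Related Work

*(i) Surrogate bounds:* Tractable bounds for non-decomposable metrics were given by Joachims (2005), Eban et al. (2017), Berman et al. (2018) and Bao and Sugiyama (2020). Each studies particular constructions. Nordström et al. (2023) proved that thresholding near-maximizers of soft Dice over $[0,1]$-valued functions is asymptotically Dice optimal. Lemma 9 below is a quantitative version of that fact.

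*(ii) Plug-in and cost-sensitive methods:* Consistency can be obtained by thresholding an estimate of $\eta$ (Koyejo et al., 2014; Kotłowski and Dembczyński, 2017; Della Vecchia, 2026). It can also be obtained by searching over costs (Parambath et al., 2014; Mao et al., 2025). The linearization (1) comes from this literature. These methods do not maximize a single lower bound on the metric.

*(iii) Best convex bounds:* For accuracy with linear predictors, Ben-David et al. (2012) showed that the hinge loss has the best margin-based error guarantee among convex margin losses, up to a factor of two. Theorem 3 addresses a question of the same kind, exactly and for non-decomposable objectives.

The work closest to Theorem 2 concerns a single tail probability. Under mild regularity, tail means are the smallest law-invariant coherent majorants of quantiles (Delbaen, 2002). Buffered probability is the corresponding quasi-convex bound on a probability (Mafusalov and Uryasev, 2018), and Norton and Uryasev (2019) applied it to the AUC. We borrow the averaging of rearrangements from this theory.

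**Remark:** A linear-fractional metric involves two tails, and a shift of the score trades one against the other. To our knowledge, neither the resulting function $\Gamma$ nor the implication from tightness to calibration has appeared before.

## 7 Conclusion

We determined the best guarantee of a quasi-concave lower bound on a linear-fractional utility, constructed a bound attaining it, and proved that attaining it forces calibration outside degenerate cases. The results concern population objectives that depend on the law of score and label. They do not address estimation error, regularization or multiclass metrics.

---

# Supplementary Material

When $t$ is fixed, we write $p,q,\alpha,\Gamma$ for $p_t,q_t,\alpha_t,\Gamma(t)$.

## A Tightness Analysis and Deferred Proofs from Section 4

Let $f^\uparrow$ on $(0,\pi)$ be the nondecreasing rearrangement of $f(X)$ on $\{Y=+1\}$. Let $f^\downarrow$ on $(0,1-\pi)$ be its nonincreasing rearrangement on $\{Y=-1\}$. For $0<u\le\pi$ and $0<v\le1-\pi$, define the tail means
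$$m_+(f,u)=\frac1u\int_0^uf^\uparrow,\qquad m_-(f,v)=\frac1v\int_0^vf^\downarrow.$$
Equivalently, $u\,m_+(f,u)$ is the minimum of $\mathbb E_+(\omega f)$ over functions $0\le\omega\le1$ with $\mathbb E_+\omega=u$, and $v\,m_-(f,v)$ is the analogous maximum. So $m_+$ is concave in $f$ and nondecreasing in $u$, while $m_-$ is convex in $f$ and nonincreasing in $v$. Both commute with increasing affine maps of $f$.

**Lemma 7 (Averaging).** *Let $S$ be admissible. Let $f_1,f_2$ be scores, possibly equal and possibly under different distributions, and let $w_1,w_2>0$. If*
$$\sum_iw_im_+(f_i,u)\le0\le\sum_iw_im_-(f_i,v),$$
*then $\min_iS(f_i)\le\Psi(u,v)$.*

*Proof.* Normalize so that $w_1+w_2=1$. Take $X$ uniform on two disjoint intervals, a positive one of length $\pi$ and a negative one of length $1-\pi$. The rearrangements give copies of $f_1$ and $f_2$ on this space. Their convex combination $g$ satisfies $S(g)\ge\min_iS(f_i)$.

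Fix $0<u'<u$ and $0<v'<v$. On the positive interval, $g$ is nondecreasing and $\int_0^ug\le0$. If $g$ is positive somewhere in $(0,u')$, then it is positive on $(u',u)$, so $\int_0^{u'}g<0$. In every case, $g$ either has negative mean on $(0,u')$ or vanishes there almost everywhere. Likewise, on the part $(0,v')$ of the negative interval, $g$ has positive mean or vanishes.

Shift $g$ cyclically within these two parts by $ju'/N$ and $jv'/N$, and let $g_N$ be the average over $j=1,\dots,N$. The shifts preserve the law, so $S(g_N)\ge S(g)$.

On each part, $g_N$ converges in $L^1$ to the mean of $g$. This is clear for continuous functions and extends by density, because averaging is an $L^1$ contraction. Hence the two error masses of $g_N$ in Definition 2 have lower limits at least $u'$ and $v'$. It follows that $S(g)\le\Psi(u',v')$. Let $(u',v')\to(u,v)$. ∎

For regular $t$, define $P_t$ on $X\in\{0,1\}$ by
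$$P_t(X=0,Y=+1)=\alpha p,\qquad P_t(X=1,Y=-1)=(1-\alpha)q.$$
This is possible by (4). The classifier $h=X$ has $L_t(e(h))=1$, so its utility is $t$.

**Lemma 8 (Critical distribution).** *Let $S$ be admissible and $t$ regular. Then $S^*(P_t)\le\Gamma$. If $S(f_n)\to\Gamma$ under $P_t$, then positive multiples of $f_n$ converge to $X-1+\alpha$.*

*Proof.* If $f(0)$ and $f(1)$ are both nonpositive or both nonnegative, then $S(f)\le\mathcal U_0<\Gamma$.

If $f(1)<0<f(0)$, the errors are $(\pi-\alpha p,\ 1-\pi-(1-\alpha)q)$. At this point, (3) and (4) give $L_\Gamma>2-\alpha^2-(1-\alpha)^2>1$. So $S(f)$ is again at most a constant smaller than $\Gamma$.

Otherwise $f$ is a positive multiple of $X-1+a$ with $a\in(0,1)$. For $u\ge\alpha p$ and $v\ge(1-\alpha)q$,
$$m_+(X-1+a,u)=a-\frac{\alpha p}u,\qquad m_-(X-1+a,v)=a-1+\frac{(1-\alpha)q}v.\tag{6}$$
Apply Lemma 7 with $f_1=f_2=f$ and
$$u=\min\Big\{\pi,\frac{\alpha p}a\Big\},\qquad v=\min\Big\{1-\pi,\frac{(1-\alpha)q}{1-a}\Big\}.$$
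It gives $S(f)\le\Psi(u,v)$. If $u=\pi$ or $v=1-\pi$, this is at most $\mathcal U_0$. If not,
$$L_\Gamma(u,v)=\frac{\alpha^2}a+\frac{(1-\alpha)^2}{1-a}=1+\frac{(a-\alpha)^2}{a(1-a)}.$$
Since $D$ is bounded on $R$, both claims follow from (1). ∎

### A.1 Proof of Theorem 2

For regular $t$, combine Theorem 1 and Lemma 8.

Suppose $t$ is not regular. Every regular $t'$ exceeds $t$, so $\gamma_S(t)\le\gamma_S(t')\le\Gamma(t')$. By continuity, the infimum of these values is $\mathcal U_0$. To attain it, let $S(f)=\mathcal U_0$ when $f$ almost surely equals a fixed best constant in $\{\pm1\}$, and $S(f)=0$ otherwise. This surrogate is admissible. ∎

### A.2 Proof of Theorem 3

The score built from $h_i$ in the proof of Theorem 1 belongs to $\mathcal V$. A maximizer $f$ therefore satisfies $\mathcal U(f)\ge S^\circ(f)\ge\Gamma(t)$, which is part 1.

For part 2, put $x=\alpha p$, $z=(1-\alpha)q$, $\theta_0=z/(1-\pi)$ and $\theta_1=1-x/\pi$. By (4), $0<\theta_0<1-\alpha<\theta_1<1$. Let $\kappa=2/N<\min\{\theta_0,1-\theta_1\}$. For $\theta\in[\theta_0,\theta_1]$, put
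$$u_\theta=\frac x{1-\theta+\kappa}<\pi,\qquad v_\theta=\frac z{\theta+\kappa}<1-\pi.$$
By (3) and the Cauchy–Schwarz inequality, $L_\Gamma(u_\theta,v_\theta)\ge1/(1+2\kappa)$. Also $u_{\theta_1}\to\pi$ and $v_{\theta_0}\to1-\pi$ as $N\to\infty$. Since $\lambda>\Gamma>\mathcal U_0$, we can fix $N$ so large that
$$\Psi(u_\theta,v_\theta)<\lambda\ \text{ for all }\theta,\qquad\Psi(0,v_{\theta_0})<\lambda,\qquad\Psi(u_{\theta_1},0)<\lambda.\tag{7}$$

**The distributions.** For each $\theta$, define a vote share $V$ as follows.

- Positives of mass $u_\theta$ receive $\theta-\kappa$, and the other positives receive $1$.
- Negatives of mass $v_\theta$ receive $\theta+\kappa$, and the other negatives receive $0$.
- Each value is randomly rounded to an adjacent multiple of $1/N$, preserving its mean.

Rounding keeps every value strictly on its side of $\theta$, and the law of $(V,Y)$ is continuous in $\theta$. Given $(V,Y)$, draw $X$ uniformly among the vectors in $\{0,1\}^N$ with mean $V$, and let $h_i=X_i$. Then $e(h_i)=(x,z)$, so each $h_i$ has utility $t$.

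**The maximizers.** Permuting $w_1,\dots,w_N$ preserves the joint law of score and label. Averaging over permutations therefore does not decrease $S$. Let $C_\theta$ be the set of maximizers of $S(wV-w_0)$ on $[0,M]\times[-M,M]$. Its elements maximize $S$ over all of $\mathcal V$. By quasi-concavity and joint continuity, each $C_\theta$ is nonempty and convex, and the graph of $\theta\mapsto C_\theta$ is compact.

Suppose that all these maximizers have utility at least $\lambda$. Then $w>0$ for each of them, since $\lambda>\mathcal U_0$. If $w\theta-w_0\ge0$, the false positives are at least $v_\theta$. If $w\theta-w_0\le0$, the false negatives are at least $u_\theta$.

By (7), $w\theta-w_0$ never vanishes on $C_\theta$, so by convexity it has one sign there. Again by (7), this sign is negative at $\theta_0$ and positive at $\theta_1$. Compactness of the graph makes the set of $\theta$ with each sign closed. This contradicts the connectedness of $[\theta_0,\theta_1]$. ∎

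## B Calibration Analysis and Deferred Proofs from Section 5

For a randomized classifier $h$, let $\Delta(h)=\mathcal U^*D(e(h))-G(e(h))$. This has the form $\Delta(0)-\mathbb E(\psi h)$ for a bounded function $\psi$, and its infimum over binary $h$ is $0$. Hence $h^*=\mathbf 1\{\psi>0\}$ is Bayes optimal, and
$$\Delta(h)=\mathbb E\big(|\psi|\,|h-h^*|\big).\tag{8}$$
If $t=\mathcal U^*<1$, then (1) gives $\Delta(h)=(1-t)(L_t(e(h))-1)$ and $\psi=(1-t)(\eta/p-(1-\eta)/q)$. In that case $\psi$ has the sign of $\eta-\delta$, where $\delta=p/(p+q)$.

**Lemma 9 (Thresholding).** *If a randomized classifier $h$ has utility at least $t>0$, then for every $\theta\in(0,1)$,*
$$\mathcal U^*-\mathcal U(h-\theta)\le\frac{\mathcal U^*-t}{d_0\,t\,\min\{\theta,1-\theta\}}.$$

*Proof.* Since $0\le G\le1$, we have $0\le\Delta(h)=(\mathcal U^*/\Psi(e(h))-1)\,G(e(h))\le(\mathcal U^*-t)/t$. Pointwise,
$$|\mathbf 1\{h>\theta\}-h^*|\le\frac{|h-h^*|}{\min\{\theta,1-\theta\}}.$$
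Apply (8), and note that the regret of a classifier equals $\Delta/D\le\Delta/d_0$. ∎

### B.1 Proof of Theorem 4

Let $t=T(f)\in(0,1)$ and $g=(f+b_t)/(a_t+b_t)$. By (5), $\bar g$ has utility at least $t$. Also, $f>0$ exactly when $\bar g>1-\alpha_t$. Lemma 9 gives the inequality. If $T(f)=1$, then $\mathcal U(f)=1$ by the lower bound.

If $\Gamma(\mathcal U^*)>0$, a maximizing sequence has $T(f_n)\to\mathcal U^*>0$. Since $\min\{\alpha_t,1-\alpha_t\}\ge s/(2s+K)$, its regret tends to zero.

Finally, suppose $\Gamma(t)=0$ at $t=\mathcal U^*\ge\mathcal U_0>0$. Then $k_+k_-\ge s^2>0$, which gives $G(p,q)\le0$. On the other hand, $t\ge\mathcal U_0$ gives $(p,q)\in R$. Since $G$ is now strictly decreasing in each argument and nonnegative on $R$, we must have $(p,q)=(\pi,1-\pi)$. Thus $L_t(e(h))+L_t(e(1-h))=2$ for every $h$. Both terms are at least $1$, so every classifier is optimal. ∎

### B.2 Perturbing the Critical Score

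The next lemma transfers information from the critical distribution to all other distributions.

**Lemma 10 (Perturbation).** *Let $S$ be tight, $t$ regular, and $\liminf_nS(f_n)\ge\Gamma$. Let $\sigma_n>0$, $\xi\in(0,1)$ and $(A,B)\ne(0,0)$. Suppose that for all $(u,v)$ near $(p,q)$,*
$$\limsup_nm_+(\sigma_nf_n,u)\le A-(A-B)\frac{\xi p}u,$$
$$\liminf_nm_-(\sigma_nf_n,v)\ge B+(A-B)\frac{(1-\xi)q}v.$$
*Then $AB<0$.*

*Proof.* By tightness and Lemma 8, there are scores $f_n'$ under $P_t$ and $\sigma_n'>0$ such that $S(f_n')\to\Gamma$ and $\sigma_n'f_n'\to X-1+\alpha$. Put $c=(1-\xi)A+\xi B$. For small $\varepsilon>0$, put
$$u_\varepsilon=p\Big(1-\frac{\varepsilon c}{\alpha+\varepsilon A}\Big),\qquad v_\varepsilon=q\Big(1+\frac{\varepsilon c}{1-\alpha-\varepsilon B}\Big).$$
For $(u,v)$ near $(p,q)$, Eq. (6) and the hypothesis give
$$\limsup_n\big(m_+(\sigma_n'f_n',u)+\varepsilon m_+(\sigma_nf_n,u)\big)\le(\alpha+\varepsilon A)\Big(1-\frac{u_\varepsilon}u\Big),$$
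$$\liminf_n\big(m_-(\sigma_n'f_n',v)+\varepsilon m_-(\sigma_nf_n,v)\big)\ge(1-\alpha-\varepsilon B)\Big(\frac{v_\varepsilon}v-1\Big).$$

Take $u$ and $v$ slightly below $u_\varepsilon$ and $v_\varepsilon$. The first bound is then negative and the second is positive. For large $n$, Lemma 7 applies to $f_n'$ and $f_n$ with weights $\sigma_n'$ and $\varepsilon\sigma_n$. Letting $n\to\infty$ yields $\Psi(u,v)\ge\Gamma$. By continuity, $L_\Gamma(u_\varepsilon,v_\varepsilon)\le1$.

However, (3) gives
$$L_\Gamma(u_\varepsilon,v_\varepsilon)-1=\frac{\varepsilon^2\big((1-\xi)A+\xi B\big)\big((1-\alpha)A+\alpha B\big)}{(\alpha+\varepsilon A)(1-\alpha-\varepsilon B)}.$$
This would be positive if $AB\ge0$. ∎

### B.3 Proof of Theorem 5

**Step 1: a large surrogate value implies small hinge errors.** Let $t$ be any regular level, and suppose $S(f)>\Gamma(t)$. We claim that $m_+(f,p_t)>m_-(f,q_t)$.

Otherwise, choose $c$ with $m_+(f,p_t)\le c\le m_-(f,q_t)$. If $c=0$, Lemma 7 gives $S(f)\le\Psi(p_t,q_t)=\Gamma(t)$, a contradiction. If $c\ne0$, choose $t'\in(t,1)$ with $\Gamma(t')\le S(f)$. Then $p_{t'}<p_t$ and $q_{t'}<q_t$. By monotonicity of the tail means, Lemma 10 applies at $t'$ with $f_n=f$, $\sigma_n=1$ and $A=B=c$. It gives $c^2<0$, again a contradiction.

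Now let $A=f^\uparrow(p_t)$ and $B=f^\downarrow(q_t)$. As in Rockafellar and Uryasev (2002), the definitions give
$$m_+(f,p_t)=A-\frac{\mathbb E_+[A-f]_+}{p_t},\qquad m_-(f,q_t)=B+\frac{\mathbb E_-[f-B]_+}{q_t}.$$
The claim therefore implies
$$A>B\quad\text{and}\quad L_t(\tilde e(g))<1,\qquad\text{where }g=\frac{f-B}{A-B}.\tag{9}$$
As in (5), some threshold of $f$ then has utility greater than $t$. This is impossible for $t=\mathcal U^*(P)$. So $S^*(P)\le\Gamma(\mathcal U^*(P))$, and tightness gives equality. This proves part 1.

**Step 2: near-maximizers have the Bayes shape.** From now on, let $t=\mathcal U^*(P)$ and $S(f_n)\to\Gamma(t)$. Both $h^*=\mathbf 1\{\eta>\delta\}$ and $\mathbf 1\{\eta\ge\delta\}$ are Bayes optimal. The hypothesis of part 2 therefore gives
$$P(0<\eta<\delta)>0,\qquad P(\delta<\eta<1)>0.\tag{10}$$

For large $n$, choose regular $t_n<t$ with $t_n\to t$ and $S(f_n)>\Gamma(t_n)$. Let $A_n,B_n,g_n$ be given by (9) at level $t_n$. Since $(p_{t_n},q_{t_n})\to(p,q)$, we have $L_t(\tilde e(g_n))\le1+o(1)$. By (8),
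$$L_t(\tilde e(g_n))=1+\frac{\mathbb E(|\psi|\,|\bar g_n-h^*|)}{1-t}+\frac{\mathbb E_+[-g_n]_+}p+\frac{\mathbb E_-[g_n-1]_+}q.\tag{11}$$
Hence all three nonnegative terms after the $1$ tend to zero. In particular, $L_t(e(\bar g_n))\to1$, and $\bar g_n\to h^*$ in probability on $\{\eta\ne\delta\}$.

It suffices to show that every subsequence has a further subsequence along which $\mathcal U(f_n)\to t$. With $\sigma_n=1/(|A_n|+|B_n|)$, we may thus assume that
$$e(\bar g_n)\to(\xi p,(1-\xi)q),\qquad\sigma_n(A_n,B_n)\to(A,B)\ne(0,0),$$
where $A\ge B$. We have $\xi p\ge P(Y=+1,\eta<\delta)$ and $(1-\xi)q\ge P(Y=-1,\eta>\delta)$. So (10) gives $\xi\in(0,1)$.

**Step 3: their tail means.** The classifier $h^*$ has $L_t=1$ and has false positives. The classifier $\mathbf 1\{\eta=1\}$ has no false positives, and it is suboptimal by (8) and (10). Consequently
$$P(Y=+1,\eta\le\delta)<p<P(Y=+1,\eta<1).$$
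Choose $\kappa>0$ with $P(Y=+1,\eta\le1-\kappa)>p$. For each $u$ near $p$, there is $\rho\in[0,1]$ such that
$$\omega=\mathbf 1\{\eta\le\delta\}+\rho\,\mathbf 1\{\delta<\eta\le1-\kappa\}$$
has $\mathbb E_+\omega=u$. Since $\eta\omega\le(1-\eta)/\kappa$,
$$u\,m_+(g_n,u)\le\mathbb E_+(\omega g_n)\le u-\mathbb E_+(1-\bar g_n)+\mathbb E_+\big((1-\omega)(1-\bar g_n)\big)+\frac{\mathbb E_-[g_n-1]_+}\kappa.$$
The last two terms tend to zero by Step 2, because $1-\omega$ vanishes outside $\{\eta>\delta\}$. This proves the first inequality below. The second follows, for $v$ near $q$, by exchanging the labels and replacing $g_n$ with $1-g_n$:
$$\limsup_nm_+(g_n,u)\le1-\frac{\xi p}u,\qquad\liminf_nm_-(g_n,v)\ge\frac{(1-\xi)q}v.$$

**Step 4: zero is a correct threshold.** We have $\sigma_nf_n=\sigma_nB_n+\sigma_n(A_n-B_n)g_n$. Step 3 therefore gives the hypotheses of Lemma 10, and so $B<0<A$. It follows that
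$$\theta_n:=\frac{-B_n}{A_n-B_n}\to\frac{-B}{A-B}\in(0,1).$$
For large $n$, we have $f_n>0$ exactly when $\bar g_n>\theta_n$. By (9), $\bar g_n$ has utility at least $t_n$, and $t_n\to\mathcal U^*$. Lemma 9 gives $\mathcal U(f_n)\to\mathcal U^*$. ∎

### B.4 The Condition on Both Errors Cannot Be Dropped

With $\sup\emptyset=0$, define
$$S'(f)=\sup\{\Gamma(t):t\text{ regular},\ m_+(f,p_t)>0>m_-(f,q_t)\}.$$
The conditions on $f$ define nested convex sets. They also force the error masses of Definition 2 below $p_t$ and $q_t$. So $S'$ is admissible.

If a binary $h$ has errors $(x,z)$ and utility greater than $t$, then $h-\theta$ satisfies the conditions for any $\theta$ with $z/q_t<\theta<1-x/p_t$. By continuity of $\Gamma$, the surrogate $S'$ is tight.

Fix a regular $t$, and let $X$ be atomless. Let a set $Z$, on which $\eta$ is constant, contain all positives and negatives of mass $q_t$. Since $\pi>p_t$, the unique minimizer of $L_t(e(h))$ is $\mathbf 1_Z$, with value $1$. Thus $\mathbf 1_Z$ is the unique Bayes classifier, its utility is $t$, and it has no false negatives.

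Choose $Z'\subset Z$ containing positives of mass $p_t/2$. Let $f_\varepsilon$ equal $\varepsilon$ on $Z\setminus Z'$, $0$ on $Z'$, and $-1$ outside $Z$. For each regular $t'<t$, the conditions at level $t'$ hold once $\varepsilon$ is small. Therefore $S'(f_\varepsilon)\to\Gamma(t)$, which is the supremum by part 1 of Theorem 5. Yet $\mathcal U(f_\varepsilon)$ is a constant smaller than $t$.

## C Proof of Proposition 6

Write $\nu=1+\beta^2$, and set
$$(x,z)=\Big(\frac{1-\lambda}2,\frac{1-\lambda}{2\lambda}\Big)\ \text{ for Jaccard},\qquad(x,z)=\Big(\frac{\nu(1-\lambda)}{2(\nu+\lambda)},\frac{\nu(1-\lambda)}{2\lambda}\Big)\ \text{ for F}_\beta.$$
In both cases, clearing the denominator shows that $\mathcal U_\phi(f)-\lambda$ has the sign of $2-x_\phi/x-z_\phi/z$.

Assume $\pi(1+z)<1$. Let $P$ consist of a purely positive cell, a purely negative cell, and a mixed cell on which $\eta$ is constant. The mixed cell contains positives of mass $\pi x$ and negatives of mass $\pi z$. The cells may carry densities. By convexity,
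$$\frac{x_\phi}x+\frac{z_\phi}z\ge\mathbb E\big(\phi(f)+\phi(-f)\mid\text{mixed cell}\big)\ge2.$$
Scores taking the values $n,-n,1/n$ on the three cells approach equality. So the supremum of $\mathcal U_\phi$ is $\lambda$, and this maximizing sequence labels the mixed cell positive.

For the Jaccard index, labeling that cell positive gives $1/(1+z)=2\lambda/(1+\lambda)$. Labeling it negative gives the larger value $1-x=(1+\lambda)/2$. The latter is $\mathcal U^*$, since some threshold of $\eta$ in $(0,1)$ is optimal.

For F$_\beta$, the two utilities are $\nu/(\nu+z)$ and $\nu(1-x)/(\nu-x)$. The second is larger exactly when $(1-x)z/x>\beta^2$. This holds because
$$\frac{(1-x)z}x=1+\frac{\nu(1+\lambda)}{2\lambda}>\nu.$$
In both cases the maximizing sequence has a constant positive regret. ∎
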